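# When is the Jensen gap null? Classification and regression have no benign misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Masegosa (2019) showed that the Jensen gap, the code-length lost by using the best single model instead of the best mixture, is null under perfect model specification. We ask whether the converse holds. It is known to fail for some models, but we prove it for softmax classification and for regression with a learned noise level, with linear predictors or fully connected networks. In these models, every mixture that is not exactly right is strictly improved by one more member. Classification needs no assumption on the data. Regression needs a finite first moment of the inputs, and no smaller moment suffices. For logistic regression we also find the sharp power law relating the Jensen gap to the amount of misspecification. Above Sobolev smoothness \((d+1)/2\), a small misspecification consists entirely of Jensen gap. Finally, we show that second-order Jensen bounds can miss all of this gap.

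## 1 Introduction

A learner who predicts \(y\) from \(x\) with a model \(p(y|x,\theta)\) can use one parameter, or a mixture
\[
p_\rho(y|x)=\mathbb E_{\rho(\theta)}[p(y|x,\theta)].
\]
Under standard conditions, the Bayesian posterior concentrates on the parameter \(\theta^*\) closest to the data generating distribution \(\nu\) in Kullback-Leibler (KL) divergence (Berk, 1966). Masegosa (2019) splits the error of this limit into two parts,
\[
KL(\nu,p_{\theta^*})=\underbrace{\inf_\rho KL(\nu,p_\rho)}_{\text{KL gap}}+\underbrace{KL(\nu,p_{\theta^*})-\inf_\rho KL(\nu,p_\rho)}_{\text{Jensen gap}} .
\]
He proves that both parts vanish when the model contains \(\nu\), and argues that Bayesian prediction is suboptimal when it does not.

This argument needs a converse, because a misspecified model could have all of its error in the KL gap. Borrowing a word from Grünwald & van Ommen (2017), we call such misspecification *benign*. It does occur, so later work assumes a positive Jensen gap in order to prove that mixtures outperform Bayes (McLatchie et al., 2025). We ask a question about the model alone: **are there models in common use for which every misspecification opens a Jensen gap?**

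We show that logistic regression, softmax networks, and linear or neural regression with a learned noise level all have this property. This does not follow from universal approximation, since their mixtures can be far from dense. For example, a mixture of logistic curves on the line has total variation at most one.

The reason is that each member of these models is itself an average of noiseless predictors. If that member belongs to an optimal mixture, almost all of those predictors must satisfy the optimality condition with equality, and this turns out to determine \(\nu\). For regression, the last step is a Liouville-type theorem related to the recurrence of the Cauchy process. This explains why the threshold lies at the first moment.

We then measure the gap. For logistic regression it is at least a power of the total error, and we find the exact exponent. For linear regression it can be exponentially small. All results concern expected code-lengths, that is, the large-sample limit.

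## 2 Background

### 2.1 Mixture codes and their gaps

Let \(x\in\mathbb R^d\) have law \(\nu_X\), and let \(\nu(y|x)\) be a conditional density with respect to counting or Lebesgue measure. For a conditional density \(q\), write
\[
D(q)=\mathbb E_{\nu_X}\big[KL(\nu(\cdot|x),q(\cdot|x))\big].
\]
This is the expected code-length of \(q\) in excess of the conditional entropy. We abbreviate \(D(\rho)=D(p_\rho)\) and \(D(\theta)=D(\delta_\theta)\). The *total misspecification* and the *Jensen gap* are
\[
M=\inf_\theta D(\theta),\qquad G=M-\inf_\rho D(\rho).
\]
We assume \(M<\infty\), and write \(\theta^*\) for a minimizer of \(D(\theta)\) when one exists.

### 2.2 Optimal mixtures

All our models have positive densities. Define
\[
\Psi_\rho(\theta)=\mathbb E_\nu\left[\frac{p(y|x,\theta)}{p_\rho(y|x)}\right].
\]
The following criterion is classical (Lindsay, 1983; Li, 1999).

**Lemma 1.** *Let \(D(\rho)<\infty\). If \(\Psi_\rho\le1\) everywhere, then \(\rho\) minimizes \(D\), and \(\Psi_\rho=1\) holds \(\rho\)-almost everywhere. If \(\Psi_\rho(\theta)>1\), then \(D((1-t)\rho+t\delta_\theta)<D(\rho)\) for all small \(t>0\).*

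**Proof.** Jensen's inequality gives \(D(\rho)-D(\rho')\le\ln\mathbb E_{\rho'}[\Psi_\rho]\), and \(\mathbb E_\rho[\Psi_\rho]=1\). This proves the first claim. For \(u\ge0\) and \(t\le1/2\), the quantity \(t^{-1}\ln(1-t+tu)\) is at least \(-2\ln2\), and it increases to \(u-1\) as \(t\downarrow0\). The second claim follows by monotone convergence with \(u=p(y|x,\theta)/p_\rho(y|x)\). □

### 2.3 Three standard facts

*Half-spaces.* Two finite Borel measures on \(\mathbb R^d\) that agree on all open half-spaces are equal (Cramér & Wold, 1936).

*Gumbel noise.* If \(\zeta\) has independent standard Gumbel coordinates, then \(\mathrm{softmax}_y(f)\) is the probability that coordinate \(y\) is the largest in \(f+\zeta\) (McFadden, 1974).

*Sobolev extension.* Let \(\Omega\) be the open unit ball, and let \(H^s\) be the \(L^2\) Sobolev space of order \(s\). There is one linear extension operator that is bounded from \(H^s(\Omega)\) to \(H^s(\mathbb R^d)\) for every \(s\ge0\). Integer orders are in Stein (1970, Chapter VI), and the others follow by interpolation.

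## 3 The learning problem

The learner has a jointly measurable feature map \(\Phi_w(x)\), whose weights \(w\) range over some set, followed by an unconstrained affine layer. Let \(\mathcal F\) be the set of scalar outputs \(x\mapsto a\cdot\Phi_w(x)+c\). It is closed under scaling and under adding constants. We consider two models.

- **Classification.** There are finitely many labels, and \(p(y|x,\theta)=\mathrm{softmax}_y(A\Phi_w(x)+b)\), with \(A\) and \(b\) arbitrary.
- **Regression.** Here \(\theta=(f,\sigma)\) with \(f\in\mathcal F\) and \(\sigma>0\), and \(p(y|x,\theta)=\varphi_\sigma(y-f(x))\). The noise density \(\varphi\) is fixed, continuous and positive, and \(\varphi_\sigma(r)=\varphi(r/\sigma)/\sigma\).

**Assumption 1.** *Every open half-space of \(\mathbb R^d\) equals \(\{g>0\}\) for some \(g\in\mathcal F\).*

This holds for affine predictors. It also holds for fully connected ReLU, softplus and tanh networks of any width and depth, by passing \(z=u\cdot x-t\) through one unit in each layer.

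The next assumption is used only for regression.

**Assumption 2.** *We have \(\mathbb E|x|<\infty\), and each \(f\in\mathcal F\) satisfies \(|f(x)|\le c_f(1+|x|)\). Either \(\mathcal F\) is the set of affine functions, or the functions \(g\) in Assumption 1 can be chosen bounded.*

The networks above meet the conditions on \(\mathcal F\) if their first layer has at least two units. Indeed, the difference of two ReLU or softplus units with inputs \(z\) and \(z-1\) is bounded and increasing.

Two examples show why the scale parameters must be free.

First, suppose the noise is Gaussian with \(\sigma\) fixed at 1, while the data are \(y=f_0(x)+\mathcal N(0,v)\) with \(f_0\in\mathcal F\) and \(v<1\). Then \(\Psi_{\delta_{f_0}}(f)=\mathbb E\exp((v-1)(f-f_0)^2/2)\le1\), so this misspecification is benign.

Second, consider binary classifiers \(p_\theta(x)=p(1|x,\theta)\) that depend continuously on \(\theta\) in a compact set. Take a nonzero function \(r\) with \(|r|\le1\), let \(\theta_0\) maximize \(\mathbb E[rp_\theta]\), and put \(\nu(1|x)=p_{\theta_0}+rp_{\theta_0}(1-p_{\theta_0})\). Then \(\Psi_{\delta_{\theta_0}}(\theta)=1+\mathbb E[r(p_\theta-p_{\theta_0})]\le1\), which is again benign.

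We therefore do not fix a bound on the log-loss in advance, unlike Masegosa (2019, Assumption 4). For a given \(\nu\), the improvements below use finite parameter values, so they persist in all sufficiently large bounded parameter sets.

## 4 The Jensen gap under model misspecification

### 4.1 Classification

**Theorem 1.** *Consider classification under Assumption 1, with any \(\nu\). If \(0<D(\rho)<\infty\), then \(D((1-t)\rho+t\delta_\theta)<D(\rho)\) for some \(\theta\) and some \(t\in(0,1)\).*

**Proof.** By Lemma 1, it suffices to show that \(\Psi_\rho\le1\) implies \(p_\rho=\nu\). Define the measures
\[
m_y(dx)=\frac{\nu(y|x)}{p_\rho(y|x)}\nu_X(dx),\qquad\text{so that}\qquad\Psi_\rho(\theta)=\sum_y\int p(y|x,\theta)\,m_y(dx).
\]
Taking all logits equal to zero shows that they are finite.

We first show that each \(m_y\) has mass one. Choose \(\theta_0\) with \(\Psi_\rho(\theta_0)=1\), and let \(f\) be its vector of logits. For a vector \(\zeta\), put
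\[
S(\zeta)=\sum_y m_y\{x:\ f_y(x)+\zeta_y>f_j(x)+\zeta_j\ \text{ for all }j\ne y\}.
\]
The logits \(t(f+\zeta)\) belong to the model. Letting \(t\to\infty\), Fatou's lemma gives \(S(\zeta)\le1\). For Gumbel \(\zeta\), we have \(\mathbb E[S(\zeta)]=\Psi_\rho(\theta_0)=1\). Hence \(S(\zeta)=1\) for Lebesgue-almost every \(\zeta\).

Fix \(y\), and choose a sequence of such \(\zeta\) with \(\zeta_y-\zeta_j\to\infty\) for all \(j\ne y\). Dominated convergence gives \(m_y(\mathbb R^d)=1\).

Now fix labels \(y\ne j\) and a half-space \(U=\{g>0\}\). Give label \(y\) the logit \(t^2g-t\), label \(j\) the logit \(0\), and every other label the logit \(-t\). As \(t\to\infty\), this classifier predicts \(y\) on \(U\) and \(j\) elsewhere. Thus \(m_y(U)+m_j(U^c)\le1\), which means \(m_y(U)\le m_j(U)\). Exchanging the labels gives equality.

By the Cramér–Wold theorem, all the \(m_y\) equal one measure \(m\). So \(\nu(y|x)\nu_X(dx)=p_\rho(y|x)m(dx)\). Summing over \(y\) gives \(m=\nu_X\), and therefore \(p_\rho=\nu\). □

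### 4.2 Regression

In regression the analogous measures have infinite mass, so an inequality between them cannot be turned into an equality by comparing totals. The next lemma replaces that step. We write \(\mathrm{Leb}\) for Lebesgue measure on \(\mathbb R\).

**Lemma 2.** *Let \(\mu\) be a Borel measure on \(\mathbb R^2\) with coordinates \((r,z)\), and let \(\mu_b\) be its image under \(r+bz\). Suppose that*

1. *\(\mu_0=\mathrm{Leb}\),*
2. *\(\mu_b\le\mathrm{Leb}\) for every \(b\in\mathbb R\),*
3. *\(\int_{|r|\le R}|z|\,d\mu<\infty\) for every \(R\).*

*Then \(\mu=\mathrm{Leb}\otimes\kappa\) for a probability measure \(\kappa\).*

**Proof.** Disintegrate \(\mu=dr\,\kappa_r(dz)\). The function \(w(r)=\int|z|\,\kappa_r(dz)\) is locally integrable. Let \(\Gamma_b=\mathrm{Leb}-\mu_b\ge0\), and define
\[
\Delta_t\psi(r)=\psi(r+t)+\psi(r-t)-2\psi(r),\qquad\mathcal A\psi(r)=\int_0^\infty\Delta_t\psi(r)\,\frac{dt}{t^2}.
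\]
For integrable \(\psi\ge0\),
\[
\int\Delta_{bz}\psi(r)\,d\mu=-\int\psi\,d(\Gamma_b+\Gamma_{-b})\le0. \tag{1}
\]
We will integrate (1) against \(db/b^2\). For bounded \(\psi\) with bounded second derivative, the substitution \(t=b|z|\) gives
\[
\int_0^\infty\Delta_{bz}\psi(r)\,\frac{db}{b^2}=|z|\,\mathcal A\psi(r). \tag{2}
\]

*Step 1: a growth bound for \(w\).* Take a smooth nonzero \(\psi\ge0\) supported in \([-1,1]\). For \(|r|>2\) we have \(\Delta_t\psi(r)\ge0\), and (1) gives
\[
\int_{|r|>2}\Delta_{bz}\psi\,d\mu\le\int_{|r|\le2}|\Delta_{bz}\psi|\,d\mu .
\]
Since \(|\Delta_t\psi|\le C\min(1,t^2)\), Tonelli's theorem yields
\[
\int_{|r|>2}w\,\mathcal A\psi\,dr\le C\int_{|r|\le2}w\,dr<\infty .
\]
For \(|r|>2\), we have \(\mathcal A\psi(r)=\int\psi(t)(r-t)^{-2}dt\ge c/r^2\). Hence
\[
I:=\int\frac{w(r)}{1+r^2}\,dr<\infty .
\]

*Step 2: \(\mu_b=\mathrm{Leb}\) for almost every \(b\).* For \(T>1\), take
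\[
\psi_T(r)=\frac12\ln\frac{T^2+r^2}{1+r^2}=\int_0^\infty\frac{e^{-\omega}-e^{-T\omega}}{\omega}\cos(\omega r)\,d\omega .
\]
The operator \(\mathcal A\) multiplies \(\cos(\omega r)\) by \(-\pi|\omega|\), so
\[
\mathcal A\psi_T(r)=\frac{\pi T}{T^2+r^2}-\frac{\pi}{1+r^2}.
\]
Both \(\psi_T\) and \(|\psi_T''|\) are at most \(C_T/(1+r^2)\). It follows that
\[
\int_0^\infty|\Delta_t\psi_T(r)|\,\frac{dt}{t^2}\le\frac{C_T'}{1+r^2}.
\]
For \(t\le1\) this uses the second derivative. For \(t\ge1\) it uses that a convolution of Cauchy densities is a Cauchy density. Since \(I<\infty\), Fubini's theorem applies to (1) and (2), and
\[
\int_0^\infty\left[\int\psi_T\,d(\Gamma_b+\Gamma_{-b})\right]\frac{db}{b^2}=-\int w\,\mathcal A\psi_T\,dr\le\pi I .
\]
As \(T\to\infty\), the function \(\psi_T\) increases to \(+\infty\) at every point. Monotone convergence forces \(\Gamma_b=0\) for almost every \(b\).

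*Step 3: Fourier inversion.* Take \(\alpha\in C_c^\infty(\mathbb R\setminus\{0\})\) and \(\beta\in C_c^\infty(\mathbb R)\). Write \(\check\alpha(r)=\int\alpha(\omega)e^{i\omega r}d\omega\), and similarly \(\check\beta\). Writing the frequency in \(\check\beta\) as \(b\omega\) gives
\[
\check\alpha(r)\check\beta(z)=\int\chi_b(r+bz)\,db,\qquad\chi_b(t)=\int|\omega|\,\alpha(\omega)\beta(b\omega)e^{i\omega t}\,d\omega .
\]
The functions \(\chi_b\) vanish for \(b\) outside a compact set, have uniformly bounded \(L^1\) norms, and have integral zero. By Fubini's theorem and Step 2,
\[
\int\check\alpha(r)F_\beta(r)\,dr=0,\qquad\text{where }F_\beta(r)=\int\check\beta\,d\kappa_r .
\]
So the Fourier transform of the bounded function \(F_\beta\) is supported at the origin. Thus \(F_\beta\) is almost everywhere a polynomial, and hence a constant. Countably many functions \(\check\beta\) are dense in \(C_0(\mathbb R)\), so \(\kappa_r\) is the same for almost every \(r\). □

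**Theorem 2.** *The conclusion of Theorem 1 holds for regression under Assumptions 1 and 2.*

**Proof.** Suppose that \(\Psi_\rho\le1\). Let \(m(dx,dy)=\nu(dx,dy)/p_\rho(y|x)\), and let \(m_f\) be its image under \(y-f(x)\). For all \(f\in\mathcal F\), \(a\in\mathbb R\) and \(\sigma>0\),
\[
\int\varphi_\sigma(r-a)\,m_f(dr)=\Psi_\rho(f+a,\sigma)\le1 .
\]
Integrate in \(a\) against a continuous, compactly supported \(\psi\ge0\), and let \(\sigma\to0\). Fatou's lemma gives \(\int\psi\,dm_f\le\int\psi\,dr\). Therefore
\[
m_f\le\mathrm{Leb}\qquad\text{for every }f\in\mathcal F. \tag{3}
\]

We can choose \(\theta_0=(f_0,\sigma_0)\) with
\[
\Psi_\rho(\theta_0)=1\qquad\text{and}\qquad\int(1+|x|)\,p(y|x,\theta_0)\,dm<\infty .
\]
Both conditions hold \(\rho\)-almost everywhere, the second because the \(\rho\)-average of that integral is \(1+\mathbb E|x|\). Put \(r=y-f_0(x)\). Since \(\varphi>0\), the first condition and (3) give \(m_{f_0}=\mathrm{Leb}\). The second gives \(\int_{|r|\le R}(1+|x|)\,dm<\infty\) for every \(R\).

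Suppose first that \(\mathcal F\) is affine. By (3), Lemma 2 applies to the image of \(m\) under \((r,u\cdot x)\), for each direction \(u\). So for every half-space \(U\) and bounded Borel set \(J\),
\[
m(x\in U,\ r\in J)=\mathrm{Leb}(J)\;m(x\in U,\ r\in[0,1]). \tag{4}
\]
By the Cramér–Wold theorem, \(m=\kappa(dx)\,dr=\kappa(dx)\,dy\) for some probability measure \(\kappa\).

In the other case, apply Lemma 2 to \((r,f_0(x))\). This is allowed because \(r+bf_0=y-(1-b)f_0\) and \((1-b)f_0\in\mathcal F\). The resulting product structure shows that the image of \(m\) under \(y=r+f_0(x)\) is \(\mathrm{Leb}\). We can therefore apply Lemma 2 again, to \((y,g(x))\) for each bounded \(g\in\mathcal F\). This gives (4) with \(y\) in place of \(r\), so again \(m=\kappa(dx)\,dy\).

In both cases \(\nu(dx,dy)=p_\rho(y|x)\,\kappa(dx)\,dy\). Integrating over \(y\) gives \(\kappa=\nu_X\), so \(p_\rho=\nu\). Lemma 1 completes the proof. □

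#### The first moment is the threshold

Up to a constant, \(\mathcal A\) generates the Cauchy process, and Step 2 expresses its recurrence. Symmetric stable processes of index below one are transient, and this produces benign misspecification.

**Theorem 3.** *Consider affine regression with \(d=1\) and any \(\varphi\). For every \(\alpha\in(0,1)\) there is a \(\nu\) with \(\mathbb E|x|^\alpha<\infty\) for which \(\theta^*\) exists, \(M>0\) and \(G=0\).*

**Proof.** Fix \(\beta\in(\alpha,1)\), and let \(q_t\) be the density with characteristic function \(e^{-t|\omega|^\beta}\). Since \(q_t\le q_1(0)t^{-1/\beta}\), the function \(u=\int_1^\infty q_t\,dt\) is continuous, nonzero, maximal at \(0\), and vanishes at infinity. Moreover \(u*q_s=\int_{1+s}^\infty q_t\,dt\le u\). Put \(c=u/(2u(0))\).

Draw \(y\) from \(\varphi\). With probability \(c(y)\) draw \(x\) from \(q_1\), and otherwise set \(x=0\). Then \(\mathbb E|x|^\alpha<\infty\). The density \(\nu(y|x)\) is proportional to \(c\varphi\) when \(x\ne0\), and to \((1-c)\varphi\) when \(x=0\). For \(\theta_0=(0,1)\), this gives \(0<D(\theta_0)<\infty\).

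For \(b\ne0\), the image of \(\nu(dx,dy)/\varphi(y)\) under \(y-bx\) has density
\[
1-c+c*q_{|b|^\beta}\le1 .
\]
For \(b=0\) the density is \(1\). Integrating against \(\varphi_\sigma(\cdot-a)\) shows that \(\Psi_{\delta_{\theta_0}}\le1\). By Lemma 1, \(\delta_{\theta_0}\) is an optimal mixture. □

### 4.3 The Jensen gap is null only under perfect model specification

**Corollary 1.** *In the setting of Theorem 1 or Theorem 2:*

1. *If \(\theta^*\) exists, then \(G=0\) if and only if \(p_{\theta^*}=\nu\). Otherwise, a mixture of \(\theta^*\) and one other parameter beats every single parameter.*
2. *The problem \(\min_\rho D(\rho)\) has a solution if and only if \(\nu\) is itself a mixture \(p_\rho\).*

**Proof.** Apply the theorems to \(\delta_{\theta^*}\) for the first claim, and to a minimizing \(\rho\) for the second. The reverse implications follow from \(D\ge0\). □

The first claim is the converse of Masegosa (2019, Lemma 7). The second shows that the optimal mixture \(\rho^*\) of that paper does not exist in these models when the KL gap is positive.

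### 4.4 The size of the Jensen gap

#### Logistic regression

Let \(x\) be uniform on the unit ball \(\Omega\). Let \(p_\theta(x)=\mathrm{sig}(f_\theta(x))\) be the probability of label 1, where \(f_\theta\) is affine with coefficient vector \(\theta\) and \(\mathrm{sig}(t)=1/(1+e^{-t})\). Write \(\eta(x)=\nu(1|x)\).

Fix \(s,R>0\) and \(\tau\in(0,1/2)\). Let \(\mathcal N\) be the class of \(\nu\) with \(\tau\le\eta\le1-\tau\) and \(\|\eta-\frac12\|_{H^s(\Omega)}\le R\). Put
\[
k=\frac{d+1}{2},\qquad\gamma=\max\left\{1,\frac{s+k}{2s}\right\}.
\]
We first show that mixtures can reach every small smooth perturbation of a model.

**Lemma 3.** *Let \(|f_\theta|\le B\) on \(\Omega\), and put \(a=\mathrm{sig}(-B)\). There are \(c_d,C_d>0\), depending only on \(d\), with the following property. If \(\|q\|_{H^k(\mathbb R^d)}\le c_da\), then \(|q|\le a/2\) on \(\Omega\), and for each \(T\ge1\) some \(\rho\) supported on parameters of norm at most \(3T\) satisfies*
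\[
D(\rho)\le D(p_\theta+q)+\frac{C_d}{aT}.
\]

**Proof.** Consider the indicators \(\mathbf 1\{u\cdot x>t\}\) on \(\Omega\), with \(|u|=1\) and \(|t|\le2\). We represent the constants \(1\) and \(0\) by \(t=-2\) and \(t=2\).

For a standard logistic variable \(Z\), we have \(p_\theta(x)=\Pr(f_\theta(x)>Z)\). So \(p_\theta\) is a mixture of these indicators, with mass at least \(a\) on each constant.

By Appendix A, \(q\) is an integral of the same indicators against a signed measure \(\lambda_+-\lambda_-\). For small \(c_d\), its total variation is at most \(a/2\), which gives \(|q|\le a/2\). Move mass \(\|\lambda_+\|\) from the constant \(0\) to the half-spaces charged by \(\lambda_+\). Move mass \(\|\lambda_-\|\) from the constant \(1\) to the complements of those charged by \(\lambda_-\). This represents \(p_\theta+q\), almost everywhere, as a mixture of indicators with mass at least \(a/2\) on each constant.

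Now replace each indicator by \(\mathrm{sig}(T(u\cdot x-t))\). The mixture changes by \(O(1/T)\) in \(L^1(\nu_X)\), because \(u\cdot x\) has a bounded density. Both mixtures take values in \([a/4,1-a/4]\), where the log-loss is \(4/a\)-Lipschitz. □

**Theorem 4.** *There are constants \(c,C,M_0>0\), depending only on \(d,s,R,\tau\), such that:*

1. *Every \(\nu\in\mathcal N\) with \(M>0\) satisfies \(G\ge cM^\gamma\). A mixture of parameters of norm at most \(CM^{-\gamma}\) achieves this gain.*
2. *If \(s>k\), every \(\nu\in\mathcal N\) with \(M\le M_0\) has a null KL gap, so \(G=M\).*
3. *If \(s<k\), there is a sequence in \(\mathcal N\) with \(0<M\to0\) and \(G\le CM^\gamma\).*

Since \(G\le M\) always holds, the exponent \(\gamma\) is optimal for every \(s\).

**Proof.** The expected log-loss of \(\theta\) is at least \(\tau\,\mathbb E|f_\theta|\ge c|\theta|\), and it equals \(\ln2\) at \(\theta=0\). So \(\theta^*\) exists and is uniformly bounded over \(\mathcal N\). Lemma 3 therefore applies to \(p^*=p_{\theta^*}\) with a uniform \(a\).

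Put \(r=\eta-p^*\) and \(\delta^2=\mathbb E[r^2]\). Pinsker's inequality and the bound of KL by \(\chi^2\) give \(M\asymp\delta^2\). Extend \(r\) to \(\mathbb R^d\) so that \(\|r\|_{L^2}\le C\delta\) and \(\|r\|_{H^s}\le C\).

*Part 1.* Let \(q\) be the projection of \(r\) onto frequencies of norm at most \(C_1\delta^{-1/s}\). For a large constant \(C_1\), Plancherel's theorem gives
\[
\mathbb E[(q-r)^2]\le a^2\delta^2,\qquad\|q\|_{H^k}\le C\delta^{1-k/s}.
\]
Put \(t=c_1\min\{1,\delta^{k/s-1}\}\). For small \(c_1\), Lemma 3 applies to \(tq\). Using \(\ln(1+u)\ge u-u^2\) for \(|u|\le1/2\), and \(a/2\le p^*(1-p^*)\le1/4\), we obtain
\[
D(p^*)-D(p^*+tq)\ge t\,\mathbb E\left[\frac{rq}{p^*(1-p^*)}\right]-\frac{t^2}{a^2}\mathbb E[q^2]\ge2t\delta^2-\frac{4t^2\delta^2}{a^2}.
\]
If also \(c_1\le a^2/4\), this is at least \(t\delta^2\ge cM^\gamma\). Lemma 3 with \(T=CM^{-\gamma}\) preserves half of this gain.

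*Part 2.* Interpolation gives \(\|r\|_{H^k}\le C\delta^{1-k/s}\). For small \(M\), Lemma 3 therefore applies with \(q=r\). Since \(D(p^*+r)=0\), letting \(T\to\infty\) gives \(\inf_\rho D(\rho)=0\).

*Part 3.* Fix a smooth, nonzero, radial function \(\chi\) supported in \(\{1/4<|x|<3/4\}\). For large \(\Lambda\), take
\[
\eta=\tfrac12+r,\qquad r(x)=\varepsilon\Lambda^{-s}\chi(x)\cos(\Lambda|x|^2).
\]
We have \(\|r\|_{H^j}\le C_j\varepsilon\Lambda^{j-s}\) for integers \(j\), and hence for \(j=s\) by interpolation. So \(\nu\in\mathcal N\) for a small fixed \(\varepsilon\). The constant predictor \(p_0=1/2\) has \(D(p_0)\asymp\mathbb E[r^2]\asymp\Lambda^{-2s}\).

By Appendix B, the integral of \(r\) over any half-space is \(O(\Lambda^{-s-k})\). Every \(p_\rho\), including \(p_0\), is a mixture of half-space indicators on \(\Omega\). Using \(\ln u\le u-1\), we get
\[
D(p_0)-D(\rho)\le4\,\mathbb E\big[r\,(p_\rho-\tfrac12)\big]\le C\Lambda^{-s-k}\qquad\text{for all }\rho .
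\]
Hence \(G\le C\Lambda^{-s-k}\) and \(|M-D(p_0)|\le C\Lambda^{-s-k}\). Since \(s<k\), we have \(M\asymp\Lambda^{-2s}\), and the claim follows. □

#### Linear regression

In regression the gap is positive, but it need not be polynomial in \(M\).

**Theorem 5.** *Consider Gaussian affine regression with \(x\) uniform on \(\{-1,0,1\}\). There is a sequence of distributions with \(M\to0\) and \(0<G\le e^{-c/M}\), for a constant \(c>0\).*

**Proof.** Let \(g(0)=1\) and \(g(\pm1)=-1/2\), so that \(g\) is orthogonal to the affine functions. For small \(\varepsilon\), put \(J=[-\frac1{4\varepsilon},\frac1{4\varepsilon}]\) and
\[
\nu(y|x)=\varphi(y)\big(1+\varepsilon g(x)\,y\,\mathbf 1_J(y)\big).
\]
The marginal of \(y\) is standard normal and \(\mathbb E[xy]=0\). So \(\theta^*=(0,1)\) and \(M\asymp\varepsilon^2\). Corollary 1 gives \(G>0\).

Let \(\lambda(x,y)=1+\varepsilon g(x)y\) for \(y\in J\), and \(\lambda(x,y)=1/2\) otherwise. Every line satisfies \(\mathbb E[\lambda(x,a+bx)]\le1\). Indeed, if its three values lie in \(J\), the average equals \(1\) by orthogonality. Otherwise the average is at most \((\frac54+\frac54+\frac12)/3=1\).

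Each \(p_\rho\) is the conditional law generated by a random line, so \(\mathbb E_{\nu_X}\int\lambda\,p_\rho\,dy\le1\). Jensen's inequality now gives
\[
D(\rho)\ge\mathbb E_\nu[\ln\lambda]=M-\nu(y\notin J)\ln2\ge M-e^{-1/(32\varepsilon^2)} .\qquad\square
\]

## 5 Learning by minimizing second-order Jensen bounds

We now ask whether the objectives proposed for reducing the Jensen gap detect it. Let \(L(\theta)\) be the expected log-loss. For fixed \((x,y)\), write \(P=p(y|x,\theta)\) with \(\theta\sim\rho\). Let \(\mu=\mathbb E_\rho[P]\), and let \(P^+\) be the supremum of \(P\) over the support of \(\rho\). Building on Liao & Berg (2019), Masegosa (2019) bounds the expected code-length by
\[
\mathbb E_\rho[L]-\mathbb E_\nu\left[\frac{\mathrm{Var}_\rho(P)}{2(P^+)^2}\right]\qquad\text{and}\qquad\mathbb E_\rho[L]-\mathbb E_\nu\big[h(P^+,\mu)\,\mathrm{Var}_\rho(P)\big], \tag{5}
\]
where
\[
h(p,\mu)=\frac{\ln\mu-\ln p+(p-\mu)/\mu}{(p-\mu)^2}=\int_0^1\frac{1-t}{(\mu+t(p-\mu))^2}\,dt .
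\]
The second bound is the tighter one, and both equal \(L(\theta)\) at \(\delta_\theta\).

**Theorem 6.** *Consider logistic regression with \(x\) uniform on \(\Omega\). There is an \(\varepsilon_0>0\), depending only on \(d\), with the following property. If \(|\eta-\frac12|\le\varepsilon_0\) and \(\theta^*=0\), then \(\delta_0\) is the unique minimizer of each bound in (5).*

**Proof.** It suffices to treat the tighter bound, which we call \(\mathcal L(\rho)\). At each \((x,y)\), its integrand exceeds \(-\ln\mu\) by
\[
\mathbb E_\rho\big[(h(P,\mu)-h(P^+,\mu))(P-\mu)^2\big].
\]
The quantity in brackets is nonnegative, because \(h\) decreases in its first argument. If \(P<\mu\), put \(u=1-P/\mu\). Since \(h(P^+,\mu)\le1/(2\mu^2)\), that quantity is at least
\[
-\ln(1-u)-u-\tfrac12u^2\ge\tfrac13u^3\ge\tfrac13(\mu-P)^3 .
\]

Put \(r=\eta-\frac12\), \(v_\theta=p_\theta-\frac12\) and \(\bar v=\mathbb E_\rho[v_\theta]\), and take \(\varepsilon_0\le1/4\). Both labels have probability at least \(1/4\). So \(\mathcal L(\rho)\) exceeds the expected code-length of \(p_\rho\) by at least \(\frac1{12}\mathbb E_\rho\mathbb E|v_\theta-\bar v|^3\).

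The inequality \(-\ln(1+u)\ge-u+u^2/4\) on \((-1,1]\) shows that this code-length is at least \(\ln2-4\mathbb E[r\bar v]+\mathbb E|\bar v|^3\). Since \(|v_\theta|^3\le4|v_\theta-\bar v|^3+4|\bar v|^3\),
\[
\mathcal L(\rho)-\mathcal L(\delta_0)\ge\mathbb E_\rho\Big[\tfrac1{48}\mathbb E|v_\theta|^3-4\,\mathbb E[rv_\theta]\Big]. \tag{6}
\]

The condition \(\theta^*=0\) means that \(r\) is orthogonal to the affine functions. Also \(v_\theta=f_\theta/4+O(|f_\theta|^3)\) and \(|v_\theta|\le1/2\). Hence \(|\mathbb E[rv_\theta]|\le C\varepsilon_0\min(1,|\theta|^3)\).

On the other hand, \(|f_\theta(x)|\ge|\theta|/2\) with probability bounded below uniformly in \(\theta\). Thus \(\mathbb E|v_\theta|^3\ge c\min(1,|\theta|^3)\). For small \(\varepsilon_0\), the bracket in (6) is positive at every \(\theta\ne0\). □

For example, take \(d\ge2\) and \(\eta(x)=\frac12+\varepsilon x_1x_2\) with \(\varepsilon\) small. By Theorem 4, mixtures of logistic regressions approach \(\nu\) arbitrarily well. Yet the Bayesian limit and the minimizers of both second-order bounds all predict \(1/2\) everywhere.

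## 6 Related Work

### 6.1 Kinds of misspecification

The published version of Masegosa's paper (2020) observes that the Bayesian limit is optimal exactly when no mixture is closer to \(\nu\) than \(p_{\theta^*}\). Futami et al. (2021) and Morningstar et al. (2022) develop further objectives for reducing the gap. Grünwald & van Ommen (2017) informally separate benign from bad misspecification, and exhibit a bad case in linear regression with heteroskedastic data.

McLatchie et al. (2025, Definition 2) formalize the distinction as trivial versus non-trivial misspecification. Their strict improvement over Bayes assumes the non-trivial case. For the logarithmic score, Corollary 1 shows that the trivial case is empty in our models.

The closest criterion we know is that of Grünwald et al. (2024). For a given \(\nu\) and a regular exponential family, they decide whether \(\Psi_{\delta_{\theta^*}}\le1\) by comparing covariance matrices, assuming exponential moments and conditions on the parameter domains. Our theorems decide this for all \(\nu\) at once, under at most a first moment, and they cover models that are not exponential families. The same inequality is the strong central condition at learning rate one (van Erven et al., 2015). In our models it is therefore equivalent to perfect specification.

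### 6.2 Random coefficients and half-spaces

The view of a logit model as an average of hard decisions is due to McFadden (1974). Projection arguments are standard for identifying random-coefficient models (Beran & Millar, 1994; Ichimura & Thompson, 1998). Those works assume that \(\nu\) is a mixture and recover the mixing law. Here we start from one-sided optimality inequalities and deduce that \(\nu\) is a mixture. The link between recurrence and the absence of nonconstant excessive functions, which guides Lemma 2 and Theorem 3, is classical (see Sato, 1999).

The representation in Appendix A is known in approximation theory (Mao et al., 2024). Gerber et al. (2023) prove a sharp inequality between total variation and half-space discrepancy for Sobolev densities, with exponent \((2s+d+1)/(2s)\). For \(s<k\) this equals \(2\gamma\), and the same interpolation underlies both results. Theorem 4 transfers it to the code-length of mixtures with nonnegative weights, and adds the regime in which the KL gap vanishes exactly.

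## 7 Conclusions and Future Works

For softmax classification, and for regression with a learned noise level and integrable inputs, the best single model is an optimal mixture only if it is exactly right. In logistic regression, the resulting loss can be the whole cost of misspecification, and second-order Jensen bounds can recover none of it.

We have not determined the sharp size of the gap for networks, or a lower bound matching Theorem 5. We also do not treat the gap when no best single parameter exists, or the number of samples needed to find the improving member.

## A Smooth functions as integrals of half-spaces

Let \(q\in H^k(\mathbb R^d)\). Since \(k>d/2\), its Fourier transform \(\hat q\) is integrable. Inversion in polar coordinates gives
\[
q(x)=\int_{S^{d-1}}g_u(u\cdot x)\,du,\qquad g_u(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}|\omega|^{d-1}\hat q(\omega u)e^{i\omega t}\,d\omega .
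\]
By Plancherel's theorem,
\[
\int_{S^{d-1}}\|g_u\|_{H^1(\mathbb R)}^2\,du=C\int_{\mathbb R^d}|\xi|^{d-1}(1+|\xi|^2)\,|\hat q(\xi)|^2\,d\xi\le C'\|q\|_{H^k}^2 .
\]
For \(|z|<1\), we have
\[
g_u(z)=g_u(-2)\,\mathbf 1\{z>-2\}+\int_{-2}^2\mathbf 1\{z>t\}\,g_u'(t)\,dt,
\]
and \(|g_u(-2)|+\int_{-2}^2|g_u'|\le C\|g_u\|_{H^1}\). Integrating over \(u\) represents \(q\) on \(\Omega\) as an integral of the indicators \(\mathbf 1\{u\cdot x>t\}\), \(|t|\le2\). The representing signed measure has total variation at most \(C_d\|q\|_{H^k}\).

## B An oscillatory integral

For the function \(\chi\) in Theorem 4, we show that
\[
\int_{u\cdot x>t}\chi(x)e^{i\Lambda|x|^2}dx=O(\Lambda^{-k})
\]
uniformly in \(u\) and \(t\). By rotation, let \(u\) be the first coordinate vector, and write \(x=(x_1,x')\). Stationary phase for the quadratic form \(|x'|^2\) gives, uniformly in \(x_1\),
\[
\int\chi(x_1,x')e^{i\Lambda|x'|^2}dx'=\left(\frac{i\pi}{\Lambda}\right)^{(d-1)/2}\big(\chi(x_1,0)+O(\Lambda^{-1})\big).
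\]
This step is omitted when \(d=1\).

Multiply by \(e^{i\Lambda x_1^2}\) and integrate over \((t,\infty)\cap[-1,1]\). The error term contributes \(O(\Lambda^{-k})\). The function \(\chi(x_1,0)\) vanishes for \(|x_1|\le1/4\), so one integration by parts gains a factor \(\Lambda^{-1}\) in the main term, uniformly in \(t\). That term is therefore \(O(\Lambda^{-k})\) as well.
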